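# A Critical Number of Adaptive Modules for Euler–Lagrange Systems With Switching Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive controllers for aerial manipulators can be modular: position, attitude and arm each adapt their own gain. We ask how many such modules can be combined when the inertia may switch arbitrarily fast. We consider fully actuated Euler–Lagrange systems with unknown bounded inertia and no state jumps. The control law has degree $r\ge1$, leakage, one gain per module and no acceleration feedback. If the gains are carried across the switches, $N$ modules give uniform ultimate boundedness under arbitrary switching for every such plant if and only if $N\le r+1$. The unit-vector law ($r=1$) thus tolerates two modules, and the linear law ($r=2$) tolerates three. If each regime keeps its own gains and the modules have dimension at least two, the condition becomes $N=1$. Beyond these numbers, we construct plants whose peak error grows exponentially with the number of switches. Any positive average dwell time restores uniform ultimate boundedness, provided the inertia matrices have bounded derivatives.

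**Index Terms**—Adaptive control, Aerial manipulator, Arbitrary switching, Modular adaptation.

## I. Introduction

Grasping or releasing a payload abruptly changes the inertia of an aerial manipulator, including the couplings between vehicle and arm. Yadav et al. [1] handle these transitions with three adaptive modules, one per subsystem. Each regime has its own copy of the gains, and the switching is restricted by an average dwell time (ADT).

The ADT threshold in [1] depends only on design parameters. It equals zero when the nominal inertia of each module is a regime-independent multiple of the identity. This raises a structural question: *how many independently adapted modules can withstand arbitrary switching of an unknown inertia?*

### A. Related Works and Motivation

High-gain adaptation with a single gain is classical [3]. Decentralized versions exist for manipulators [4] and aerial manipulators [2], without switching. The closest result for independent gains is that of Sun et al. [5], who stabilize linear systems whose input matrix is a constant H-matrix with positive diagonal. The switched Euler–Lagrange designs [1], [6] rely on an ADT in the sense of [7].

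Time-varying input coefficients can be handled with one adaptive gain [8], or by funnel control, which has no gain integrator [9]. The issue here is therefore the effect of *several* gain integrators. To our knowledge, neither a stability proof for them under arbitrary switching of general inertia matrices nor a limit on their number has been given.

### B. Contributions of This Study

For the plants and control law of Section II, we obtain the following.

- With regime-independent gains, arbitrary switching is tolerated for all plants exactly when $N\le r+1$. Sufficiency follows from an explicit common Lyapunov function, with no diagonal dominance or known inertia bounds.
- With regime-dependent gains, two modules of dimension at least two can already be destabilized, for every $r$.
- If the inertia matrices have bounded derivatives, any positive ADT suffices for any $N$. The resulting bound is exponential in the chatter bound, and in the unstable cases above exponential dependence is unavoidable.

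## II. System Dynamics and Problem Formulation

We write $\|\cdot\|$ for the 2-norm and $z_+=\max\{z,0\}$.

### A. Switched Dynamics

As in [1], consider
$$
M_\sigma(\chi)\ddot\chi+C_\sigma(\chi,\dot\chi)\dot\chi+g_\sigma(\chi)+d_\sigma(t)=\tau. \tag{1}
$$
The coordinates are split into $N$ modules $\chi_j\in\mathbb R^{n_j}$. The signal $\sigma$ takes values in a finite set $\Omega$ and has finitely many switches on bounded intervals. The states $\chi,\dot\chi$ do not jump, and $\tau$ is unconstrained. The functions $M_\sigma,C_\sigma,g_\sigma$ are continuous and $d_\sigma$ is measurable.

**Property 1.** $M_\sigma$ is symmetric and $0<\underline m I\le M_\sigma\le\overline m I$.

**Property 2.** $\|C_\sigma\|\le\bar c\|\dot\chi\|$, $\|g_\sigma\|\le\bar g$ and $\|d_\sigma\|\le\bar d$.

These constants are unknown to the controller. Let $N_\sigma(T_1,T_2)$ count the switches in $[T_1,T_2)$. The class $\mathcal S(\vartheta,N_0)$ consists of the signals with ADT $\vartheta$ and chatter bound $N_0$, that is,
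$$N_\sigma(T_1,T_2)\le N_0+(T_2-T_1)/\vartheta\quad\text{for all }T_2\ge T_1\ge0.$$

### B. Modular Adaptive Law

Let $\chi_d,\dot\chi_d,\ddot\chi_d$ be bounded, and define
$$
e=\chi-\chi_d,\quad \xi=(e,\dot e),\quad s_j=\dot e_j+\Phi_je_j,\quad \varphi=1+\|\xi\|+\|\xi\|^2 .
$$
For a real $r\ge1$, the law of degree $r$ is
$$
\begin{aligned}
\tau_j&=-\Lambda_{j\sigma}s_j-\varphi u_j+\bar M_{j\sigma}(\ddot\chi_{dj}-\Phi_j\dot e_j),\\
u_j&=k_j\max\{\|s_j\|,\varpi_j\}^{r-2}s_j,\\
\dot k_j&=\varphi\|s_j\|^r-\nu_j(k_j-\gamma_j),\qquad k_j(0)\ge\gamma_j .
\end{aligned}\tag{2}
$$
The positive definite matrices $\Phi_j,\Lambda_{j\sigma},\bar M_{j\sigma}$ and the positive scalars $\varpi_j,\nu_j,\gamma_j$ are arbitrary throughout. Note that $k_j\ge\gamma_j$ at all times.

The gains are *regime-independent* if module $j$ has one state $k_j$. They are *regime-dependent* if it has one state $k_{j\sigma}$ per regime, which is used and updated by (2) while $\sigma$ is active and is frozen otherwise. For $r=1$, these are single-gain, acceleration-free versions of the non-switched baseline and the switched controller of [1], respectively (see Remark 2).

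**Definition 1.** The loop is *uniformly ultimately bounded (UUB)* over a class of signals if solutions exist for all $t\ge0$ and there is $\Delta$ with the following property. For each bounded set of initial states, there is $T$ such that, uniformly over that set and the class, $\xi$ and the gains are bounded and $\|\xi(t)\|\le\Delta$ for $t\ge T$.

**Definition 2.** The law (2) is *destabilizable* if there is a plant with constant matrices $M_\sigma>0$ and $C_\sigma=g_\sigma=0$ such that:

(a) With $d=0$, there are one initial state and constants $c>0$, $q>1$ such that, for every $m$, some signal with at most $3m$ switches gives $\sup_t\|s(t)\|\ge cq^m$.

(b) There is $\bar d$ such that, for every initial state and every $\vartheta>0$, $s$ is unbounded for some disturbance with $\|d\|\le\bar d$ and some signal with $N_\sigma(0,T)\le T/\vartheta$ for all $T$.

*Problem:* Determine the $N$ for which (1)–(2) is UUB under arbitrary switching for every plant with Properties 1–2.

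## III. Critical Number of Modules

**Theorem 1 (Regime-independent gains).**

(i) If $N\le r+1$, then under Properties 1–2 the loop is UUB under arbitrary switching.

(ii) If $N>r+1$, the law is destabilizable with $N+1$ regimes. Two regimes suffice if every $n_j\ge2$.

**Theorem 2 (Regime-dependent gains).**

(i) If $N=1$, then under Properties 1–2 the loop is UUB under arbitrary switching.

(ii) If at least two modules have $n_j\ge2$, the law is destabilizable with two regimes, for every $r\ge1$.

**Theorem 3 (Positive dwell time).** Let Properties 1–2 hold, and let each $M_\sigma$ be $C^1$ with bounded derivative. For either type of gains and all $N$, $r\ge1$, $\vartheta>0$ and $N_0$, the loop is UUB over $\mathcal S(\vartheta,N_0)$. Moreover,
$$
\|s(t)\|^2\le c\,(\overline m/\underline m)^{N_0}\big(1+e^{-t}\|s(0)\|^2\big), \tag{3}
$$
with $c$ independent of $N_0$ and of the initial state.

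*Proof:* See Appendix.

A signal with $3m$ switches belongs to $\mathcal S(\vartheta,3m)$ for every $\vartheta$. Hence, in the destabilizable cases, (3) cannot be replaced by a bound that is subexponential in $N_0$. Definition 2(b) also shows that an average taken only from time zero cannot replace the ADT condition on all subintervals.

**Remark 1 (Origin of $r+1$).** With frozen gains, the feedback dissipates $W\approx\sum_jk_j\|s_j\|^r$ for every inertia. Switching can, however, pass $W$ from module to module. If each gain grows by a factor $q$ while its module holds $W$, one round multiplies $W$ by up to $q^N$. Adaptation outpaces damping only while $\|s_j\|\gtrsim k_j$, and maintaining this requires a factor $q^{r+1}$. Theorem 1 makes this comparison rigorous and settles the borderline case.

## IV. Consequences for Aerial Manipulators

The model of [1] has two regimes and three modules, of dimensions $3,3,n$. For modules of dimension at least two, the table shows when UUB under arbitrary switching holds for all plants.

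| Gains | $N=1$ | $N=2$ | $N=3$ | $N\ge4$ |
|---|---|---|---|---|
| Regime-dependent, any $r$ | yes | no | no | no |
| Regime-independent, $r=1$ | yes | yes | no | no |
| Regime-independent, $r=2$ | yes | yes | yes | no |

The dwell-time restriction can therefore be removed by making the gains regime-independent and either merging two modules or taking $r=2$. No smaller degree works for three modules. The matrices $\Lambda_{j\sigma}$ and $\bar M_{j\sigma}$ may remain regime-dependent.

**Remark 2 (Relation to the law in [1]).** In place of $\varphi k_j$, the controller of [1] uses $\sum_{i=0}^2\hat K_{ji}\|\xi\|^i+\hat K_{j3}\|\ddot\chi\|$ plus two bounded auxiliary gains.

We omit the acceleration term because it can make the loop ill-posed. Take $M=mI$, $C=g=d=0$, $\chi_d=0$, $\dot e=0$ and $\|s_j\|\ge\varpi_j$. Projecting the closed loop on $s_j$ gives $m\|\ddot\chi\|>\hat K_{j3}\|\ddot\chi\|$, which is impossible if $\hat K_{j3}\ge m$.

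The remaining terms do not prevent the growth in Definition 2(a). In the constructions below, take $\varphi=\|\xi\|^2$, $k_j=\hat K_{j2}$ and $\gamma_j=0$. For $r=1$, $\int\varphi\,dt$ is bounded over each cycle. In the $m$-th cycle, $\hat K_{j0}$ and $\hat K_{j1}$ are therefore $O(m+1)$, while $\|\xi\|\gtrsim q^m$. These terms are absorbed into the bounded input $w$ in (4).

**Remark 3 (Scope).** The counterexamples use ill-conditioned inertia matrices, large errors and the no-jump model. They limit what can be guaranteed from Properties 1–2. They do not predict instability of the platform tested in [1].

## V. Conclusion

Under arbitrary switching of an unknown inertia, the law (2) supports exactly $\lfloor r\rfloor+1$ modules with regime-independent gains. For modules of dimension at least two, regime-dependent gains reduce this number to one. We have not determined the smallest inertia ratio that permits instability, nor the critical number for scalar modules with regime-dependent gains.

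## VI. Appendix: Proofs

Substituting (2) into (1) gives
$$
\dot s=-\varphi B_\sigma(u-w),\qquad B_\sigma=M_\sigma^{-1}, \tag{4}
$$
where
$$\varphi w=-\Lambda_\sigma s+(\bar M_\sigma-M_\sigma)(\ddot\chi_d-\Phi\dot e)-C_\sigma\dot\chi-g_\sigma-d_\sigma.$$
There are constants $\bar w,c_0>0$ such that $\|w\|\le\bar w$ and $\varphi\ge c_0\|s\|^2$ at every state. Set $\nu=\sum_j\nu_j$.

To prove UUB, it suffices to prove the corresponding bounds for $s$. The stable filter $\dot e=-\Phi e+s$ then bounds $\xi$, the leakage bounds the gains, and solutions extend to all times. Differential inequalities hold almost everywhere.

### A. Proof of Theorem 1(i)

In this subsection a prime denotes $\varphi^{-1}d/dt$. Define
$$
h_j=\int_0^{\|s_j\|}\max\{x,\varpi_j\}^{r-2}x\,dx,\qquad W=\sum_jk_jh_j .
$$
Then $\nabla_sW=u$. The integrand is nondecreasing, so $W\le\|s\|\|u\|$. Let $O=\{j:\|s_j\|\ge\varpi_j\}$. Direct integration gives
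$$
\|s_j\|^r/(r+1)\le h_j\le\|s_j\|^r\qquad(j\in O). \tag{5}
$$
Set $\delta=1/(4\overline m)$ and $D=\bar w^2/(2\underline m)+\sum_j\varpi_j^{2r}$. From $2u^\top Bw\le u^\top Bu+w^\top Bw$ and $k_j'\le\|s_j\|^r$,
$$
W'\le-2\delta\|u\|^2+D+\sum_{j\in O}h_j\|s_j\|^r. \tag{6}
$$

*1) Lyapunov function.* We normalize $W$ by the gains, in the spirit of dynamic scaling [10]. For $W>0$, let
$$
L=\big((r+1)\delta^{-r/2}W\big)^{1/(r+1)},\qquad p_j=k_j-\gamma_j/2,
$$
$$
Z=\prod_j\max\{1,L/p_j\},\qquad V=\ln W+\tfrac14Z^4. \tag{7}
$$
The function $V$ does not depend on $\sigma$. Since $p_j\ge\gamma_j/2$, there is an increasing function $H$ with $\ln W\le V\le H(W)$. Write $J=\{j:p_j<L\}$ and $A=\sum_{j\in J}\|s_j\|^r/k_j$.

*2) Derivative of $W$.* For $j\in O$, (5) gives $\|s_j\|^r\le(r+1)W/k_j$, and hence
$$
\delta\|u_j\|^2\ge\delta\frac{k_j^2}{\|s_j\|^2}\,h_j\|s_j\|^r\ge\Big(\frac{k_j}{L}\Big)^{2+2/r}h_j\|s_j\|^r .
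$$
If $j\notin J$, then $k_j/L\ge1$. If $j\in J$, then $k_j/L\ge1/Z$. Using $2+2/r\le4$ and $h_j\le W/k_j$ in (6), we obtain
$$
W'/W\le(1-Z^{-4})A+(D-\delta\|u\|^2)/W. \tag{8}
$$

*3) Derivative of $V$.* Differentiating (7),
$$
V'=\omega\frac{W'}{W}-Z^4\sum_{j\in J}\frac{k_j'}{p_j},\qquad \omega=1+\frac{|J|}{r+1}Z^4 .
$$
We have $\omega\ge Z^4/(r+1)$, because $Z=1$ when $J$ is empty. The hypothesis $N\le r+1$, used only here, gives $\omega\le1+Z^4$. Thus $\omega\le2Z^4$ and $\omega(1-Z^{-4})\le Z^4$. Also,
$$
\frac{k_j'}{p_j}\ge\frac{\|s_j\|^r}{k_j}+\frac{\gamma_j\|s_j\|^r}{2k_j^2}-\frac{\nu_j}{\varphi}.
$$
When these bounds are combined with (8), the terms in $A$ cancel:
$$
\dot V\le Z^4(\nu-\varphi G),\qquad G=\frac{\delta\|u\|^2}{(r+1)W}-\frac{2D}{W}+\sum_{j\in J}\frac{\gamma_j\|s_j\|^r}{2k_j^2}.
$$

*4) Decrease for large $W$.* Let $U^2=4(r+1)D/\delta$.

**Scenario (i): $\|u\|\ge U$.** Using $\varphi\ge c_0\|s\|^2$ and $W\le\|s\|\|u\|$,
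$$\varphi G\ge \frac{\delta\varphi\|u\|^2}{2(r+1)W}\ge\frac{c_0\delta W}{2(r+1)}.$$

**Scenario (ii): $\|u\|<U$.** Some module has $\|s_j\|\ge W/(U\sqrt N)$. For large $W$ this exceeds $\max\{1,\varpi_j\}$. Then $k_j\le\|u_j\|<U<L$, so $j\in J$ and
$$G\ge\frac{\gamma_jW}{2U^3\sqrt N}-\frac{2D}{W}.$$

Since $\varphi\ge1$, there is $W_0\ge1$ such that $\dot V\le-1$ whenever $W\ge W_0$. Therefore $W(t)\le\exp H(\max\{W(0),W_0\})$. If $W(0)>W_0$, the level $W_0$ is reached within time $H(W(0))$. Once $W\le W_0$, it never again exceeds $\exp H(W_0)$. Finally, $h_j\le W/\gamma_j$ gives the required bounds on $s$. ∎

### B. Proofs of Theorems 3 and 2(i)

The argument uses the fact that superlinear decay shortens the dwell time needed at large states, as in homogeneous switched systems [11]. Let
$$
E=\tfrac12s^\top M_\sigma s+\tfrac12\sum(k^*-k)_+^2,
$$
where the sum runs over all gain states. Since $\|\dot M_\sigma s\|/\varphi$ is bounded, there is $w_1$, independent of $k^*$, such that between switches
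$$
\dot E\le\varphi\Big(w_1\|s\|-\sum_j\big[s_j^\top u_j+(k^*-k_j)_+\|s_j\|^r\big]\Big)+\nu k^{*2}. \tag{9}
$$
Each bracket is nonnegative. For large $\|s\|$, the bracket of the largest module is at least $k^*\|s\|/\sqrt N$. Taking $k^*=\sqrt N(w_1+1)$ gives $\dot E\le-c_0\|s\|^3+\nu k^{*2}$ for large $\|s\|$.

Let $\mu=\overline m/\underline m$. The gain part of $E$ is bounded, so there is $E_1$ such that $\dot E\le-(1+\vartheta^{-1}\ln\mu)E$ whenever $E\ge E_1$. A switch multiplies $E$ by at most $\mu$. Integrating from the last visit to $\{E\le E_1\}$, or from zero if there is none, gives
$$E(t)\le\mu^{N_0}\max\{E_1,e^{-t}E(0)\}.$$
This proves Theorem 3.

For $N=1$, replace $M_\sigma$ in $E$ by $\overline mI$. Since $u$ is a nonnegative multiple of $s$, we have $\overline m\,s^\top B_\sigma u\ge s^\top u$. Thus (9) holds without any assumption on $\dot M_\sigma$, and $E$ does not jump. This proves Theorem 2(i). ∎

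### C. Rescaling for the Counterexamples

Take constant $B_\sigma$ and $C_\sigma=g_\sigma=d_\sigma=0$. Divide $s$ and all gains by a large $R$, keeping the same symbols. A prime now denotes $d/d\theta$, where $d\theta=R^{r-1}\varphi\,dt$. Then
$$
s'=-B_\sigma u+f,\qquad k_j'=\|s_j\|^r-\ell_j,
$$
$$
u_j=\kappa_js_j,\qquad \kappa_j=k_j\max\{\|s_j\|,\varpi_j/R\}^{r-2}.
$$
Here $\|f\|\le\|B_\sigma\|\bar wR^{-r}$. When $\|s\|\ge1$, as will always be the case, $0\le\ell_j\le\nu_jk_jR^{-1-r}/c_0$. These bounds hold for every value of $e$.

The matrices will contain a parameter $\beta$. We write $o(1)$ for terms made uniformly as small as needed by taking first $\beta$ and then $R$ large. Two facts are used repeatedly.

- If $\|s_j\|\ge1$ and $\ell_j\le1/2$, then $k_j'\le\|s_j\|^r\le2k_j'$, so
$$
k_jk_j'/\|s_j\|^2\le\kappa_j\le2k_jk_j'/\|s_j\|^2. \tag{10}
$$
- *Exchange property.* Suppose $b'=-F$ and $a'=\lambda F$, where $F=\kappa b-\lambda\tilde\kappa a$ and $\lambda,\kappa,\tilde\kappa\ge0$. Then $\lambda b+a$ is constant. Also, $\lambda|b|+|a|$ is nonincreasing, since $F(\operatorname{sgn}a-\operatorname{sgn}b)\le0$.

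For $n_j\ge2$, fix orthonormal vectors $\mathbf a_j,\mathbf b_j$ in module $j$. Put $\mathbf x_j=(\mathbf a_j+\mathbf b_j)/\sqrt2$ and $\mathbf y_j=(\mathbf a_j-\mathbf b_j)/\sqrt2$. The corresponding coordinates of $s$ are $a_j,b_j,x_j,y_j$.

Each construction gives a set $\mathcal U$ of rescaled states with $\|s\|\ge1$, and a cycle of at most three phases. For all $R\ge R_0$, the cycle steers $\mathcal U$ into $q\,\mathcal U$, up to a relabelling that preserves the construction. Repeating it with $R=R_0,qR_0,q^2R_0,\dots$ proves Definition 2(a).

### D. Construction for Theorem 1(ii)

First assume that every $n_j\ge2$. Let $q$ be large, depending only on $N$ and $r$, and fixed before $\beta$. Constants implied by $\lesssim$ and $\gtrsim$ depend only on $N$ and $r$. Put $Q=q^{N+1}$ and $\lambda=q^{(N+1-r)/2}$. Since $N>r+1$,
$$
q/\lambda=\lambda q^{r-N}\to0\quad\text{as }q\to\infty. \tag{11}
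$$
With indices modulo $N$, define $v_j=\mathbf b_j-\lambda\mathbf a_{j+1}$ and
$$
B_2=I+400\sum_j\mathbf y_j\mathbf y_j^\top,\qquad B_1=B_2+\beta\sum_jv_jv_j^\top .
$$
Let $\Gamma_N=9$ and $\Gamma_{l-1}=(5\Gamma_l)^r$. The set $\mathcal U$ is given by
$$
b_N\ge q^N,\qquad \|s_l\|\le\Gamma_lq^l,\qquad q^l/\Gamma_l\le k_l\le\Gamma_lq^l\quad(1\le l\le N).
$$

*1) Transfer.* Apply regime 1 until $a_1=8Q$. In the fast time $\beta\theta$,
$$
b_j'=-F_j+o(1),\qquad a_{j+1}'=\lambda F_j+o(1),\qquad F_j=\kappa_jb_j-\lambda\kappa_{j+1}a_{j+1}.
$$
All other coordinates and all gains have derivative $o(1)$. We work on the maximal interval on which $|a_1|\le8Q$ and
$$
\begin{gathered}
b_N\ge q^N/2,\qquad q^l/(2\Gamma_l)\le k_l\le2\Gamma_lq^l\ \ \text{for all }l,\\
\|s_1-a_1\mathbf a_1\|\le3\Gamma_1q,\qquad \|s_l\|\le3\Gamma_lq^l\ \ (l\ge2).
\end{gathered}\tag{12}
$$

On this interval, $\kappa_Nb_N\gtrsim q^{Nr}$, whereas
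$$\lambda\kappa_1|a_1|\lesssim\lambda qQ^{r-1}=\lambda q^{r-N}q^{Nr}.$$
By (11), $F_N\gtrsim q^{Nr}$. Hence $a_1$ increases, and the interval has fast-time length $T\lesssim Q/(\lambda q^{Nr})$.

By the exchange property, $b_N$ decreases by at most a constant times $Q/\lambda$, which is less than $q^N/4$. For $l<N$, the same property shows that $|b_l|$ increases by at most $\Gamma_{l+1}q^{l+1}/\lambda+o(1)\le q^l$.

For $l<N$, the quantity $|a_{l+1}|$ increases by at most $q^{l+1}$. There are two cases.

- If $l\ge2$ or $r\le2$, then $\kappa_l|b_l|\lesssim q^{lr}$. For $l=1$ this uses $\kappa_1|b_1|\le k_1|b_1|^{r-1}$. Whenever $|a_{l+1}|\ge q^{l+1}$, we have $\kappa_{l+1}|a_{l+1}|\gtrsim q^{(l+1)r}$, so $|a_{l+1}|$ is decreasing.
- If $l=1$ and $r>2$, then $\kappa_1|b_1|\lesssim q^2Q^{r-2}$. The increase of $|a_2|$ is at most $o(1)$ plus a constant times $\lambda Tq^2Q^{r-2}\lesssim q^{r+1-N}$.

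All inequalities in (12) therefore remain strict, and $a_1$ reaches $8Q$. At that instant $\|s_1-a_1\mathbf a_1\|\le2\Gamma_1q$ and $\|s_l\|\le2\Gamma_lq^l$ for $l\ge2$.

*2) Adaptation.* Apply regime 2 until $k_1=Q$. Since $B_2$ is block diagonal, $\|s_l\|'\le o(1)$ for every $l$. Moreover,
$$
x_1'=-\kappa_1x_1+o(1),\qquad y_1'=-401\kappa_1y_1+o(1),
$$
with both initial values in $[5.6Q,5.7Q]$.

While $x_1\ge2Q$, we have $k_1'\ge Q^r$, so the elapsed time is at most $Q^{1-r}$. Hence $2Q\le\|s_1\|\le9Q$, and (10) gives $\int\kappa_1\,d\theta\le1/4$. It follows that $x_1\ge5.6e^{-1/4}Q-o(1)>4Q$, so these estimates persist until $k_1=Q$.

Since $k_1$ starts below $2\Gamma_1q$, (10) also gives $\int\kappa_1\,d\theta\ge1/200$ over the whole phase. At its end, $|y_1|\le5.7e^{-2}Q+o(1)\le Q$, and thus $b_1=(x_1-y_1)/\sqrt2\ge Q$.

For $l\ge2$, we have $\|s_l\|\le3\Gamma_lq^l$. The gain $k_l$ loses at most $o(1)$ and increases by at most
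$$(3\Gamma_lq^l)^rQ^{1-r}\le(3\Gamma_l)^rq^l.$$
Consequently $\|s_l\|\le\Gamma_{l-1}q^l$ and $q^l/\Gamma_{l-1}\le k_l\le\Gamma_{l-1}q^l$. After relabelling $l\mapsto l-1$ and $1\mapsto N$, the state lies in $q\,\mathcal U$.

*3) Arbitrary dimensions.* Take unit vectors $\mathbf b_j=\mathbf a_j$ and the $N+1$ matrices $I$ and $I+\beta v_jv_j^\top$. For the transfer, use $I+\beta v_Nv_N^\top$. Only $a_N$ and $a_1$ change by more than $o(1)$, and the estimate of $F_N$ is unchanged. For the adaptation, use $I$. The bound $\int\kappa_1\,d\theta\le1/4$ now gives $a_1\ge8e^{-1/4}Q-o(1)>4Q$. The estimates for $l\ge2$ are unchanged.

### E. Construction for Theorem 2(ii)

Let $n_1,n_2\ge2$. Set $q=24$, $\lambda=1000$ and $\eta=200^{1-r}/(40\lambda)$. With $v=\mathbf b_1-\lambda\mathbf x_2$, define
$$
B_1=\mathbf a_1\mathbf a_1^\top+\beta(I-\mathbf a_1\mathbf a_1^\top)+\beta^2vv^\top+\beta^7\mathbf y_2\mathbf y_2^\top .
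$$
Define $B_2$ by exchanging modules 1 and 2. Any further modules satisfy $\|s_j\|'\le o(1)$ and affect the first two only through $\varphi$ and $w$. We therefore write $s=(s_1,s_2)$.

Recall that $k_{j\sigma}$ is the gain of module $j$ in regime $\sigma$. The set $\mathcal U$ is given by
$$
\|s-8\mathbf x_1\|\le\tfrac12,\qquad k_{11},k_{22}\le1,\qquad k_{21},k_{12}\le\eta .
$$

*1) Adaptation.* Follow regime 1 until $k_{11}=2$; the actual switching instant will be chosen earlier. Up to $o(1)$, the quantity $\lambda|b_1|+|x_2|$ is nonincreasing, as are the absolute values of the coordinates orthogonal to $\mathbf b_1$ and $\mathbf x_2$. Thus $\|s_1\|\le9$, and $s_2$ is bounded independently of $\beta$.

Initially $a_1>5$, and $a_1'=-\kappa_1a_1+o(1)$. While $a_1\ge3$, the elapsed time is at most 2 and (10) gives $\int\kappa_1\,d\theta\le4/9$. Since $5e^{-4/9}>3$, the inequality $a_1\ge3$ persists.

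Let $z=s-a_1\mathbf a_1$, and let $z_1$ be its part in module 1. The subspace $\mathbf a_1^\perp$ is invariant under $B_1$, and $B_1\ge\beta I$ on it. Integrating the derivative of $\frac12z^\top B_1^{-1}z$ gives
$$
\int\big(\kappa_1\|z_1\|^2+\kappa_2\|s_2\|^2\big)\,d\theta\le40/\beta
$$
for large $R$. Also,
$$k_{21}k_{21}'\le\kappa_2\|s_2\|^2+k_{21}(\varpi_2/R)^r.$$
Hence $k_{21}$ increases by at most $O(\beta^{-1/2})$, and its update law gives $\int\|s_2\|^r\,d\theta=O(\beta^{-1/2})$.

The interval on which $k_{11}\in[1,2]$ has length at least $9^{-r}$, and $\kappa_1\ge1/9$ there. For large $\beta$, it therefore contains an instant with $\|z\|\le1/10$. End the phase at that instant.

*2) Rotation.* Apply regime 2 for time $\beta^{-3}$. Up to $o(1)$, $|y_1|$ does not increase, and the coordinates orthogonal to $\mathbf y_1$ and all gains stay fixed. Hence $x_1\ge2$ and $k_{12}'\ge1$.

Measuring $\theta$ from the start of the phase, we get $\kappa_1\ge\theta/10$. Since $y_1'=-(\beta+\beta^7)\kappa_1y_1+o(1)$, the phase ends with $|y_1|\le9e^{-\beta/20}+o(1)$. Thus $b_1\ge1.4$, $\|s_1\|\le9+o(1)$ and $\|s_2\|\le1/5$.

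*3) Transfer.* Apply regime 1 until $x_2=8q=192$. In the fast time $\beta^2\theta$,
$$
b_1'=-F+o(1),\qquad x_2'=\lambda F+o(1),\qquad F=\kappa_1b_1-\lambda\kappa_2x_2 .
$$
Also $|y_2|'\le o(1)$, and the other coordinates and the gains have derivative $o(1)$.

While $F>0$ and $x_2\le192$, on a bounded fast-time interval, the exchange property gives $b_1\ge1.2$. Moreover, $\|s_1\|\le10$, $\|s_2\|\le200$, $k_{11}\ge1-o(1)$ and $k_{21}\le2\eta$. Therefore
$$
F\ge\tfrac1{10}-2\lambda\eta\,200^{r-1}=\tfrac1{20}.
$$
Hence $x_2$ reaches $8q$ in bounded fast time. At that instant
$$\|s-8q\mathbf x_2\|\le11<q/2,\qquad k_{11},k_{22}\le3,\qquad k_{21},k_{12}\le2\eta.$$
After exchanging the labels of both modules and regimes, the state lies in $q\,\mathcal U$.

### F. Unbounded Solutions

It remains to prove Definition 2(b) for both plants. Starting from any state, set $d=0$ and wait in one regime. With regime-dependent gains, wait next in the other regime. By Theorem 3 and the leakage, $\xi$ and all gains enter a fixed bounded set $\mathcal B$.

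The disturbance can impose any Lipschitz path on $s$. Starting in $\mathcal B$, the required $d$ is bounded in terms of bounds on $s$ and $\dot s$, regardless of the duration. We use such a path to reach $R\,\mathcal U$ in the original variables, for one fixed large $R$.

- *Plant of Section VI-E.* Choose $R$ so that all gains in $\mathcal B$ are below $\eta R/2$. Move $s$ linearly to $8R\mathbf x_1$ in a fixed, sufficiently short time.
- *Plant of Section VI-D.* Move $s$ in unit time to the vector with components $s_j^*=\epsilon\,(\nu_j(Rq^j-\gamma_j))^{1/r}\mathbf a_j$, and hold it there. Then $\varphi$ converges to its value $\varphi^*$ at $\xi=(\Phi^{-1}s^*,0)$. By continuity, $\epsilon>0$ can be chosen with $\epsilon^r\varphi^*=1$, so that $k_j\to Rq^j$. Once all gains are within 10% of these limits, move $s$ linearly to $Rq^N\mathbf b_N$ in a fixed, sufficiently short time.

In each case a single bound $\bar d$ suffices. Now set $d=0$ and perform $m$ cycles, which gives $\|s\|\ge Rq^m$. Repeating the whole procedure for $m=1,2,\dots$ makes $s$ unbounded.

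Round $m$ contains at most $3m+2$ switches. Prolong its first waiting period until the time exceeds $\vartheta\sum_{i\le m}(3i+2)$. Then $N_\sigma(0,T)\le T/\vartheta$ for all $T$. This completes the proofs of Theorems 1(ii) and 2(ii). ∎
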